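# A short proof of a sensitivity result for quadratic second-order cone programming and its application

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the sensitivity theorem of Zhao, Fu and Chen for possibly nonconvex quadratic second-order cone programs. If a stationary point has a unique multiplier and satisfies strict complementarity and the weak second-order sufficient condition, then it varies analytically with the data, its derivative solves the linearized optimality system, and the second-order condition persists. The proof rests on one identity for the Jordan product and the implicit function theorem. The same Jacobian gives their theorem on the superlinear rate of convergent full-step SQP iterates, under nondegeneracy, strict complementarity, the second-order condition, a projected Dennis–Moré condition and bounded Hessian approximations. An example shows that boundedness, which the original proof uses without listing it, cannot be omitted.

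*Keywords:* sensitivity; quadratic second-order cone programming; Jordan product; SQP-type method; superlinear convergence

*MSC 2020:* 90C31, 90C20, 90C55

## 1. Introduction

We split a vector as $y=(y_{(1)};\bar y)$, with $y_{(1)}\in\mathbb R$, and put
$$\mathcal K_i=\{y\in\mathbb R^{m_i}\mid y_{(1)}\ge\|\bar y\|\},\qquad \mathcal K=\mathcal K_1\times\dots\times\mathcal K_l\subset\mathbb R^m .$$
The norm is Euclidean. When $m_i=1$, the part $\bar y$ is absent and $\mathcal K_i=\mathbb R_+$. Nonlinear second-order cone programming (NSOCP) deals with the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathcal K, \tag{1.1}$$
where $h$ takes values in $\mathbb R^p$ and $g=(g_1;\dots;g_l)$ in $\mathbb R^m$. The SQP-type method of Kato and Fukushima [9] obtains its direction $d_k$ at $x_k$ from
$$\min_{d\in\mathbb R^n} \nabla f(x_k)^\top d+\tfrac12d^\top B_kd\quad\text{s.t.}\quad h(x_k)+Dh(x_k)d=0,\quad g(x_k)+Dg(x_k)d\in\mathcal K . \tag{1.2}$$
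This is an instance of quadratic second-order cone programming (QSOCP),
$$\min_{d\in\mathbb R^n} b^\top d+\tfrac12d^\top Hd\quad\text{s.t.}\quad Cd+c=0,\quad Ad+a\in\mathcal K, \tag{1.3}$$
where $H$ is symmetric and may be indefinite.

Zhao, Fu and Chen [13] proved that a local solution of (1.3) is a differentiable function of the data. They assume the MFCQ condition, uniqueness of the multiplier, strict complementarity and the weak second-order sufficient condition. They applied this result to the convergence rate of $\{x_k\}$. Following the work on semidefinite programs by Freund et al. [5] and Garcés et al. [7], they use the implicit function theorem on the optimality system written with the Jordan product. For linear second-order cone programs, the Jacobian of that system is treated in [1].

Other approaches use more theory or change the problem first. Bonnans and Ramírez [3] characterize strong regularity, and Hang and Sarabi [8] obtain smooth solution maps by second-order variational analysis. One can also pass to a smooth nonlinear program, by describing the active cones locally [4], [10] or by adding squared slack variables [6]. The hypotheses and the derivative must then be translated between the two problems.

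We keep the outline of [5], [7], [13] and simplify the part that concerns the cone. The linearized complementarity equation at a strictly complementary pair $(s,\mu)$, with unknown variations $(v,u)$, yields
$$v\in N^\perp,\qquad u-\Gamma v\in N,$$
where $N$ is the kernel of Jordan multiplication by $s$ and $\Gamma$ is the matrix in the sigma term. A decomposition of this kind is known; Yang et al. [12] state one for nondegenerate convex programs over reducible cones. Our point is that, for second-order cones, it follows in three lines from the identity (2.1) below. It shows at once that a null direction of the Jacobian is critical and that the second-order form vanishes on it. After this, the sensitivity theorem needs no case distinction, no reformulation of (1.3) and no separate constraint qualification.

The same Jacobian gives the convergence rate, under Assumptions (B) below. This replaces the active-set identification, the multiplier estimate, the auxiliary problem and the semismooth analysis of the projection in [13, Sections 4 and 6]. The condition on $B_k$ is the one introduced by Boggs, Tolle and Wang [2] for equality constraints. Stoer and Tapia [11] gave a short treatment of that classical case.

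Section 2 contains all the facts about the cone that we need. Sections 3 and 4 prove the sensitivity theorem and the convergence rate, and Section 5 adds some remarks. No result of the papers above is used in the proofs.

## 2. Notations and preliminaries

On one block, the Jordan product is $y\circ w=(y^\top w;\ y_{(1)}\bar w+w_{(1)}\bar y)$. On $\mathbb R^m$ it acts blockwise. We write $\operatorname{bd}^+(\mathcal K_i)$ for the boundary of $\mathcal K_i$ without the origin, and $T_{\mathcal K}(s)$ for the tangent cone. The symbol $o(t_k)$ stands for a sequence of norm at most $\beta_kt_k$, with $\beta_k\to0$.

On one block, let $e=(1;0)$ and $R=\operatorname{diag}(1,-I)$. We write $R_i$ when the block matters. Expanding both products gives
$$(Ry)\circ w+y\circ(Rw)=2(y^\top Rw)\,e. \tag{2.1}$$
This is the polarized form of the familiar rule $y\circ Ry=(y^\top Ry)e$. Moreover, $y\circ w$ is a multiple of $e$ exactly when $y_{(1)}\bar w+w_{(1)}\bar y=0$. Hence
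$$y_{(1)}\ne0,\ \ y\circ w\in\mathbb Re\quad\Longrightarrow\quad w=tRy\ \text{ and }\ y\circ w=t(y^\top Ry)e,\quad\text{where } t=w_{(1)}/y_{(1)}. \tag{2.2}$$

Call $(s,\mu)\in\mathbb R^m\times\mathbb R^m$ a *strict pair* if $s\circ\mu=0$ and $s+\mu\in\operatorname{int}(\mathcal K)$. Define
$$N=\{u\in\mathbb R^m\mid s\circ u=0\}=N_1\times\dots\times N_l,\qquad \Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_l),$$
where $\Gamma_i=\big((\mu_i)_{(1)}/(s_i)_{(1)}\big)R_i$ if $s_i\in\operatorname{bd}^+(\mathcal K_i)$, and $\Gamma_i=0$ otherwise. Let $\Pi$ be the orthogonal projector onto $N$.

**Proposition 2.1.** *Let $(s,\mu)$ be a strict pair.*

(1) *Both $s$ and $\mu$ lie in $\mathcal K$, and each block has one of the following types.*

| type | $s_i$ | $\mu_i$ | $N_i$ | $\Gamma_i$ |
|---|---|---|---|---|
| I | in $\operatorname{int}(\mathcal K_i)$ | $0$ | $\{0\}$ | $0$ |
| II | $0$ | in $\operatorname{int}(\mathcal K_i)$ | $\mathbb R^{m_i}$ | $0$ |
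| III | in $\operatorname{bd}^+(\mathcal K_i)$ | $\kappa R_is_i$ with $\kappa>0$ | $\mathbb R\mu_i$ | $\kappa R_i$ |

(2) *$\{v\in T_{\mathcal K}(s)\mid\mu^\top v=0\}=N^\perp$.*

(3) *If $\mu\circ v+s\circ u=0$, then $v\in N^\perp$ and $u-\Gamma v\in N$.*

(4) *$\Gamma$ and $\Pi$ are continuous on the set of strict pairs.*

*Proof.* We work in one block and drop its index.

(1) We have $s_{(1)}+\mu_{(1)}>0$, and exchanging $s$ with $\mu$ preserves the list of possible pairs. So suppose that $s_{(1)}>0$. By (2.2), $\mu=\kappa Rs$ with $\kappa\,s^\top Rs=0$. If $\kappa=0$, we have type I. Otherwise $\|\bar s\|=s_{(1)}$. Since $s+\mu=((1+\kappa)s_{(1)};(1-\kappa)\bar s)$ is interior, $\kappa>0$, and we have type III. The column for $N$ also follows from (2.2).

(2) For the three types, the tangent cone is the whole space, the cone itself, and $\{v\mid\mu^\top v\ge0\}$. The last holds because near $s$ the cone is given by $y^\top Ry\ge0$, and the gradient $2Rs$ is a positive multiple of $\mu$. On each of these sets $\mu^\top v\ge0$, with equality exactly on $N^\perp$. The blockwise products are thus nonnegative, so their sum vanishes only if each of them does.

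(3) For type I, the equation says that $u\in N$. For type II, it says that $\mu\circ v=0$, so $v=0$ by (2.2). For type III, (2.1) turns it into
$$s\circ(u-\Gamma v)=-2(\mu^\top v)\,e .$$
By (2.2), $u-\Gamma v$ is a multiple of $Rs$, so it lies in $N$. The left side is therefore zero, and $\mu^\top v=0$.

(4) The types are characterized by the open conditions "$s$ is interior", "$\mu$ is interior" and "$s\ne0$ and $\mu\ne0$". Hence the type is locally constant. Within one type, continuity is read off the table. ∎

## 3. Sensitivity result for QSOCP

Collect the data of (1.3) in $\mathcal D=[b,H,C,c,A,a]$. For $z=(d,\lambda,\mu,s)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^m\times\mathbb R^m$, set
$$F(z,\mathcal D)=\big(Ad+a-s,\ \ Cd+c,\ \ b+Hd-C^\top\lambda-A^\top\mu,\ \ s\circ\mu\big).$$
The point $z$ is *stationary* if $F(z,\mathcal D)=0$ and $s,\mu\in\mathcal K$. In that case $(\lambda,\mu)$ is a *multiplier* for $d$. The critical cone is
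$$\mathcal C(d)=\{q\in\mathbb R^n\mid (b+Hd)^\top q=0,\ Cq=0,\ Aq\in T_{\mathcal K}(s)\}.$$
The *weak second-order sufficient condition* at $z$ is
$$q^\top(H-A^\top\Gamma A)\,q>0\qquad\forall\, q\in\mathcal C(d)\setminus\{0\}. \tag{3.1}$$
Here $-A^\top\Gamma A$ is the sigma term, denoted by $\mathcal H(d,\mu)$ in [13].

If $z$ is stationary and $Cq=0$, then $(b+Hd)^\top q=\mu^\top Aq$. So when $(s,\mu)$ is also a strict pair, Proposition 2.1(2) gives
$$\mathcal C(d)=\{q\mid Cq=0,\ Aq\in N^\perp\}=\{q\mid Cq=0,\ \Pi Aq=0\}. \tag{3.2}$$

**Assumptions (A)**

(A1) The point $z^*=(d^*,\lambda^*,\mu^*,s^*)$ is stationary for $\mathcal D$, and $d^*$ has no other multiplier.

(A2) Condition (3.1) holds at $z^*$.

(A3) $s^*+\mu^*\in\operatorname{int}(\mathcal K)$.

**Theorem 3.1.** *Suppose that Assumptions (A) hold. There is a neighbourhood $U$ of $z^*$ such that, for every sufficiently small $\Delta\mathcal D=[\Delta b,\Delta H,\Delta C,\Delta c,\Delta A,\Delta a]$ with $\Delta H$ symmetric, problem (1.3) with data $\mathcal D+\Delta\mathcal D$ has exactly one stationary point $z(\Delta\mathcal D)$ in $U$. The map $z(\cdot)$ is real analytic, and $z(0)=z^*$. Its derivative at $0$ in any direction $\Delta\mathcal D$ is the unique solution $(\dot d,\dot\lambda,\dot\mu,\dot s)$ of*
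$$\begin{cases}
A\dot d-\dot s=-\Delta A\,d^*-\Delta a,\\
C\dot d=-\Delta C\,d^*-\Delta c,\\
H\dot d-C^\top\dot\lambda-A^\top\dot\mu=-\Delta b-\Delta H\,d^*+\Delta C^\top\lambda^*+\Delta A^\top\mu^*,\\
\mu^*\circ\dot s+s^*\circ\dot\mu=0 .
\end{cases} \tag{3.3}$$
*For all sufficiently small $\Delta\mathcal D$, the perturbed problem satisfies the weak second-order sufficient condition at $z(\Delta\mathcal D)$.*

**Remark 3.1.** This contains [13, Theorem 3.1], which also assumes that $d^*$ is a local minimizer satisfying the MFCQ condition. We have corrected two misprints in that statement.

First, the term $-\Delta b$ is missing from [13, (3.4)], although $\Delta b$ appears in the system [13, (3.5)] from which it is derived.

Second, (A2) of [13] has $b^\top q=0$ in place of $(b+Hd^*)^\top q=0$. The cone displayed in [13, Remark 3.1] and used in the proof there is (3.2), and this reading is necessary. Consider minimizing $d_1d_2-d_1$ subject to $d_2=1$ and the trivial constraint $1\in\mathbb R_+$. At $d^*=(0;1)$ the misprinted cone is $\{0\}$ and the other hypotheses hold. Yet changing only the first entry of $b$ leaves no stationary point.

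*Proof of Theorem 3.1.* By Proposition 2.1(1), for any data,
$$\text{a zero of }F\text{ with } s+\mu\in\operatorname{int}(\mathcal K)\text{ is stationary.} \tag{3.4}$$
By (A3), this applies to every zero close to $z^*$.

*Part 1. The Jacobian is invertible.* The derivative of $F(\cdot,\mathcal D)$ at $z^*$ is the square linear map
$$J(q,\nu,u,v)=\big(Aq-v,\ \ Cq,\ \ Hq-C^\top\nu-A^\top u,\ \ \mu^*\circ v+s^*\circ u\big).$$
Let $J(q,\nu,u,v)=0$, and take $N$ and $\Gamma$ at $(s^*,\mu^*)$. By Proposition 2.1(3), $Aq=v\in N^\perp$ and $u-\Gamma v\in N$. Hence $q\in\mathcal C(d^*)$ by (3.2), and
$$q^\top(H-A^\top\Gamma A)\,q=v^\top(u-\Gamma v)=0 .$$
Now (A2) gives $q=0$, and so $v=0$. The remaining equations are $C^\top\nu+A^\top u=0$ and $s^*\circ u=0$. They show that $(d^*,\lambda^*+t\nu,\mu^*+tu,s^*)$ is a zero of $F(\cdot,\mathcal D)$ for every $t$. For small $t$ it is stationary by (3.4), so (A1) forces $\nu=0$ and $u=0$.

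*Part 2. Existence and the derivative.* The map $F$ is polynomial. By the analytic implicit function theorem, $F(\cdot,\mathcal D+\Delta\mathcal D)$ has a locally unique zero $z(\Delta\mathcal D)$, which is analytic in $\Delta\mathcal D$ and equals $z^*$ at $0$. By (3.4), it is the locally unique stationary point. Differentiating $F(z(t\Delta\mathcal D),\mathcal D+t\Delta\mathcal D)=0$ at $t=0$ gives (3.3). The coefficient map of that system is $J$, so its solution is unique.

*Part 3. The second-order condition.* Suppose that (3.1) fails along a sequence $\Delta\mathcal D_k\to0$, and mark the perturbed quantities with the index $k$. For large $k$ the perturbed pairs are strict. By (3.2), there are unit vectors $q_k$ with
$$C_kq_k=0,\qquad \Pi_kA_kq_k=0,\qquad q_k^\top(H_k-A_k^\top\Gamma_kA_k)\,q_k\le0 .$$
By Proposition 2.1(4), any limit point of $\{q_k\}$ is a unit vector satisfying the same relations at $z^*$. This contradicts (A2). ∎

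**Remark 3.2.** The variation of the multiplier at the end of Part 1 also occurs in [13]. It reflects the known fact that, under strict complementarity, a unique multiplier implies nondegeneracy; see [4].

## 4. Local convergence of an SQP-type method for NSOCP

Let $L(x,\lambda,\mu)=f(x)-\lambda^\top h(x)-\mu^\top g(x)$. Let $(x^*,\lambda^*,\mu^*)$ be a KKT point of (1.1), and put
$$H=\nabla^2_{xx}L(x^*,\lambda^*,\mu^*),\qquad C=Dh(x^*),\qquad A=Dg(x^*),\qquad s^*=g(x^*).$$
Then $z^*=(0,\lambda^*,\mu^*,s^*)$ is stationary for (1.3) with data $\mathcal D^*=[\nabla f(x^*),H,C,0,A,s^*]$.

Let $V(x)$ be the matrix formed by the columns of $Dh(x)^\top$, the columns of $Dg_i(x)^\top$ for each $i$ with $s_i^*=0$, and the vector $Dg_i(x)^\top R_ig_i(x)$ for each $i$ with $s_i^*\in\operatorname{bd}^+(\mathcal K_i)$.

**Assumptions (B)**

(B1) The functions $f$, $h$ and $g$ are of class $C^2$.

(B2) We have $x_k\to x^*$, the triple $(d_k,\lambda_{k+1},\mu_{k+1})$ is a KKT point of (1.2), and $\{B_k\}$ is bounded.

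(B3) The matrix $V(x^*)$ has full column rank (nondegeneracy).

(B4) Condition (3.1) holds at $z^*$ for the data $\mathcal D^*$. This is the weak second-order sufficient condition for (1.1).

(B5) $s^*+\mu^*\in\operatorname{int}(\mathcal K)$.

(B6) $P_k(W_k-B_k)d_k=o(\|d_k\|)$, where $W_k=\nabla^2_{xx}L(x_k,\lambda_{k+1},\mu_{k+1})$ and $P_k$ is the orthogonal projector onto $\operatorname{Ker}V(x_k)^\top$.

**Remark 4.1.** These are the assumptions of [13, Theorem 4.1], with two clarifications.

Boundedness of $\{B_k\}$ is not listed there, but it is used in the proofs of Lemmas 4.1 and 4.3 of that paper. Example 4.1 below shows that the theorem is false without it.

We also select the columns of $V(x_k)$ by the position of $g_i(x^*)$, as the proof in [13] does. Selecting them by the position of $g_i(x_k)$ can only shrink their span for large $k$. That reading of (B6) therefore implies ours.

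**Theorem 4.1.** *Suppose that Assumptions (B) hold and that $x_{k+1}=x_k+d_k$ for all large $k$. Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* Take $N$ at $(s^*,\mu^*)$. By Proposition 2.1(1), $V(x^*)=[C^\top,\ A^\top Z]$, where the columns of $Z$ form a basis of $N$. So (B3) says that the linear map
$$M(\nu,u)=(C^\top\nu+A^\top u,\ s^*\circ u)$$
is injective. The difference of two multipliers lies in its kernel, so (A1) holds for $\mathcal D^*$. Since (B4) and (B5) are (A2) and (A3), the map $J$ of Section 3 is invertible.

*Part 1. The multipliers converge.* We have $d_k=x_{k+1}-x_k\to0$ and $s_{k+1}:=g(x_k)+Dg(x_k)d_k\to s^*$. The KKT conditions of (1.2) contain the equations
$$Dh(x_k)^\top\lambda_{k+1}+Dg(x_k)^\top\mu_{k+1}=\nabla f(x_k)+B_kd_k,\qquad s_{k+1}\circ\mu_{k+1}=0. \tag{4.1}$$
Regard them as a linear system for the multipliers. Its matrix tends to the injective map $M$, and its right side tends to $(\nabla f(x^*),0)=M(\lambda^*,\mu^*)$. Hence $(\lambda_{k+1},\mu_{k+1})\to(\lambda^*,\mu^*)$.

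*Part 2. The error equation.* Put $\varepsilon_k=\|x_k-x^*\|+\|d_k\|$ and, omitting the index $k$,
$$(q,\nu,u,v)=(x_{k+1}-x^*,\ \lambda_{k+1}-\lambda^*,\ \mu_{k+1}-\mu^*,\ s_{k+1}-s^*).$$
Taylor expansion of the linearized constraints gives $Aq-v=o(\varepsilon_k)$ and $Cq=o(\varepsilon_k)$. In particular $v=O(\varepsilon_k)$. Since $u\to0$, the second equation of (4.1) gives
$$\mu^*\circ v+s^*\circ u=-u\circ v=o(\varepsilon_k).$$
Since $(\nu,u)\to0$, the first equation of (4.1) gives
$$-B_kd_k=\nabla_xL(x_k,\lambda_{k+1},\mu_{k+1})=H(x_k-x^*)-C^\top\nu-A^\top u+o(\varepsilon_k).$$
Together these relations say that
$$J(q,\nu,u,v)=\big(0,\ 0,\ (H-B_k)d_k,\ 0\big)+o(\varepsilon_k). \tag{4.2}$$

*Part 3. The rate.* By (B3), $P_k$ tends to the orthogonal projector $P$ onto $\operatorname{Ker}V(x^*)^\top$. Also $W_k\to H$ and $\{B_k\}$ is bounded, so (B6) yields $P(H-B_k)d_k=o(\varepsilon_k)$. The complementary component lies in the range of $V(x^*)$. Thus
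$$(H-B_k)d_k=C^\top\nu'+A^\top u'+o(\varepsilon_k)\qquad\text{for some }\nu'\in\mathbb R^p,\ u'\in N .$$
Because $s^*\circ u'=0$, equation (4.2) becomes
$$J(q,\ \nu+\nu',\ u+u',\ v)=o(\varepsilon_k).$$
As $J$ is invertible, $q=o(\varepsilon_k)$. Finally, $\varepsilon_k\le2\|x_k-x^*\|+\|q\|$, and therefore $q=o(\|x_k-x^*\|)$. ∎

**Example 4.1.** For $x=(\xi;\eta)\in\mathbb R^2$, let $f(x)=\xi^2/2$, $h(x)=\eta-\xi^2$ and $g(x)\equiv1$, with $\mathcal K=\mathbb R_+$. Then (B1) and (B3)–(B5) hold at $x^*=0$, with $\lambda^*=\mu^*=0$. For $t=2^{-k}$, take
$$x_k=(t;0),\qquad B_k=\begin{pmatrix}4&-1/t\\-1/t&1+1/t^2\end{pmatrix}\succeq I .$$
The solution of (1.2) is $d_k=(-t/2;0)$, with $\lambda_{k+1}=1/2$ and $\mu_{k+1}=0$. So $x_{k+1}=x_k+d_k$. Moreover, $W_k=\operatorname{diag}(2,0)$ and
$$(W_k-B_k)d_k=(t;-\tfrac12)=-\tfrac12\nabla h(x_k),$$
which gives (B6). Every assumption holds except the boundedness of $\{B_k\}$, and the convergence is only linear.

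## 5. Final remarks

Both theorems come from the invertibility of the single map $J$. The second-order condition removes the primal part of its kernel, and uniqueness of the multiplier removes the dual part. The geometry of the cone enters only through Proposition 2.1, which requires strict complementarity. We make no claim without that assumption. As in [13], Theorem 4.1 concerns only the rate: convergence of the iterates and eventual acceptance of the full step are hypotheses.
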